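# Convergence and divergence of the small-time expansion of the score under the submanifold assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie on a submanifold, the score of a diffusion model blows up like $1/t$. This singular term is the first of an infinite asymptotic series. We determine the closed analytic submanifolds for which that series can converge. If some principal curvature has odd multiplicity, then for every positive analytic density the series diverges factorially at almost every point. If all multiplicities are even, then for the uniform density and every positive polynomial density it converges. In that case the score has a closed form at all times, given by finite sums over the critical points of the distance function. The second class consists exactly of the taut submanifolds without odd-dimensional mod 2 homology. The closed form extends Archimedes' theorem on spherical caps and Harish-Chandra's integral formula, and it assumes no group action.

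## 1 Introduction

Diffusion models [2, 3] generate samples by reversing a process that gradually adds noise to the data. The reverse drift is determined by the score function $S(X,t)$, which is singular at $t=0$ when the data lie on a lower-dimensional submanifold $\Omega\subset\mathbb R^d$.

Lu, Wang and Bal [1] proved that $tS(X,t)\to X-y_X$, where $y_X$ is the point of $\Omega$ nearest to $X$. They proposed to factor out this singularity and learn the conditional expectation $f(X,t)=E[X_0\mid X_t=X]$. They also observed that their limit is the leading term of Laplace's method. Continuing that method gives a full asymptotic series,

$$S(X,t)\sim\frac{X-y_X}{t}+\sum_{k\ge0}S_k(X)\,t^k .\tag{1}$$

Two singular distributions are solved explicitly in [1]: a Gaussian on a line and a finite point cloud. For both, (1) converges. It is natural to ask which curved data manifolds share this property, and which have a score as explicit as that of a point cloud. We show that the two questions have the same answer.

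**Main Contributions of this work:** Call $\Omega$ *even* if all its principal curvatures, in all normal directions, have even multiplicity.

1. If $\Omega$ is not even, then (1) diverges factorially for almost every $X$, whatever the density (Theorem 3.1).
2. If $\Omega$ is even, we obtain a finite formula for the score of every polynomial density, and (1) converges (Theorem 3.3).
3. Evenness is equivalent to the volume of $\Omega$ inside a ball being a piecewise polynomial in the squared radius. In dimensions one to three, the round two-sphere is the only even submanifold (Corollary 3.5).

**Discussion of Related Work.** The blow-up of the score also appears in [4]. Later work computes corrections involving the density and the curvature [5, 6, 7], and treats boundary layers [8]. These expansions stop at a fixed order. To our knowledge, the convergence of (1) has not been studied.

Finite stationary phase formulas are known in the presence of symmetry. Examples are coadjoint orbits [9], moment maps [10], even-dimensional spheres (see [11]), and integrals attached to root systems with even multiplicities [12, 13]. Theorem 3.3 replaces symmetry by a pointwise condition on the second fundamental form.

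In the other direction, Kirwan [14] showed that if the leading stationary phase approximation is exact, then all Morse indices are even. Theorem 3.1 reaches that conclusion for distance functions from a much weaker hypothesis on the expansion: subfactorial growth of the coefficients at the minimum, for a set of centers of positive measure. Finite expansions for linear phases on convex hypersurfaces are studied in [15, 16]. Friedlander [17] connected one-term progressing waves in $\mathbb R^3$ with Dupin cyclides.

Two classical ideas guide the proofs. The late terms of a saddle point expansion are governed by other critical points [18]. A multiple principal curvature forces a submanifold to contain round spheres [19].

## 2 Background

Throughout we make the following assumptions.

**(H1) Manifold Assumption.** $\Omega\subset\mathbb R^d$ is a compact, connected, real-analytic embedded submanifold without boundary, of dimension $1\le n<d$.

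**(H2) Density Assumption.** $p_{data}=\rho\,d\mathrm{vol}$, where $\rho$ is positive and real-analytic on $\Omega$.

### 2.1 The score and the conditional expectation

We use the conventions of [1]. The forward process is $dX_t=-\frac12X_t\,dt+dW_t$, and $S$ is minus the logarithmic gradient of its density. Then

$$S(X,t)=\frac{X-e^{-t/2}f(X,t)}{1-e^{-t}}.\tag{2}$$

Put $L_x(y)=\frac12|x-y|^2$ and $Z(x,s)=\int_\Omega e^{-L_x/s}\rho\,d\mathrm{vol}$. Bayes' rule gives

$$f(X,t)=x+s\nabla_x\log Z(x,s),\qquad x=e^{t/2}X,\quad s=e^t-1.\tag{3}$$

We also need a form in which $X$ stays fixed. Apply the identity
$$|X-ay|^2=a|X-y|^2+(1-a)|X|^2-a(1-a)|y|^2$$
with $a=e^{-t/2}$. It shows that the law of $X_0$ given $X_t=X$ is proportional to

$$e^{-L_X(y)/h}\,e^{\gamma|y|^2}\rho(y)\,d\mathrm{vol},\qquad h=2\sinh\frac t2,\quad \gamma=\frac1{2(1+e^{t/2})}.\tag{4}$$

### 2.2 The normal bundle

For a normal vector $\xi$ at $q\in\Omega$, let $A_\xi$ be the shape operator. Thus $\Omega$ is even when every eigenvalue of every $A_\xi$ has even multiplicity. In particular, $n$ is then even.

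A point $q$ is critical for $L_x|_\Omega$ exactly when $x-q$ is normal, and the Hessian there is $I-A_{x-q}$. We call $x$ *non-focal* if all critical points are nondegenerate. We call it *regular* if, in addition, $x\notin\Omega$ and its nearest point is unique. The regular points form an open set, which has full measure by the theorems of Sard and Rademacher. The series (1) is defined at every regular point.

Let $\Lambda=\{(y,\nu)\}$ be the unit normal bundle, with its natural measure $d\lambda$, and put $\ell=d-n-1$. Using $dy$ and the normal part of $d\nu$, identify $T\Lambda$ with $\nu^\perp=T_y\Omega\oplus(N_y\Omega\cap\nu^\perp)$. Then

$$\theta_\tau:=dy+\tau\,d\nu=(I-\tau A_\nu)\oplus\tau I,\qquad J(\tau):=\det\theta_\tau=\tau^\ell\det(I-\tau A_\nu).\tag{5}$$

Let $\Lambda^\circ$ be the set where $A_\nu$ is invertible and has the largest number of distinct eigenvalues. On $\Lambda^\circ$ the roots of $J$ are analytic and have locally constant multiplicities.

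The set $\Lambda^\circ$ is open and has full measure. Indeed, $\Lambda$ is either connected or has two components exchanged by $\nu\mapsto-\nu$. The number of distinct eigenvalues is the rank of the analytic matrix $(\operatorname{tr}A_\nu^{i+j})_{0\le i,j<n}$. The analytic function $\det A_\nu$ is not identically zero, because $A_{x-q}\ge I$ when $q$ maximizes $L_x$.

The next lemma is classical in substance [19]. Appendix A.1 proves the form we need.

**Lemma 2.1** (Curvature spheres). *Let $R$ be a root of $J$ of multiplicity $m$, defined near $\lambda_0\in\Lambda^\circ$, and let $E=\ker\theta_R$.*

*(i) If $m\ge2$, then $dR$ vanishes on $E$.*

*(ii) Suppose $dR$ vanishes on $E$ near $\lambda_0$. Then there are a ball $U\subset\mathbb R^{d-1-m}$ and an analytic local diffeomorphism $U\times\mathbb S^m\to\Lambda$, sending some $(0,\omega_0)$ to $\lambda_0$, of the form*

$$\nu=v(u)+O(u)\omega,\qquad y=c(u)-R(u)\nu.\tag{6}$$

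*Here $O$ is a $d\times(m+1)$ matrix with $O^Tv=0$, $O^Tdc=0$ and $O^TO=\beta^2I$, where $\beta(u)>0$. On all of $U\times\mathbb S^m$ we have $\theta_R=dc-\nu\,dR$, and $|\theta_R|^2=|dc|^2-dR^2$ is a positive definite form $G(u)$ in $du$.*

### 2.3 Stationary phase

Let a real phase $\phi$ have a nondegenerate critical point $q$, placed at $0\in\mathbb R^M$, with Hessian $H$ of index $\iota$. Put $\det^{1/2}H=i^\iota|\det H|^{1/2}$. If the eigenvalues $\mu_j$ have even multiplicities $m_j$, this equals $\prod\mu_j^{m_j/2}$. Let $\psi$ be $\phi$ minus its second-order Taylor polynomial. Define the formal expression

$$\mathrm{SP}_q\!\int e^{-\phi/s}g\,dz=\frac{(2\pi s)^{M/2}e^{-\phi(q)/s}}{\det^{1/2}H}\sum_{k\ge0}a_k(\phi,g)s^k,$$

where

$$a_k(\phi,g)=\sum_{j=0}^{2k}\frac{(-1)^j}{2^{j+k}\,j!\,(j+k)!}\,(\partial^TH^{-1}\partial)^{j+k}(\psi^jg)(0).\tag{7}$$

This is the asymptotic expansion of the integral, cut off near $q$, for $s=i/\mu$ and $\mu\to+\infty$. It is locally uniform in parameters [20, Theorems 7.7.5 and 7.7.6]. Consequently it does not depend on coordinates. It may also be computed in two stages, starting with any group of variables in which the Hessian is nondegenerate. At a unique global minimum, the same expression is the Laplace expansion as $s\downarrow0$.

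Appendix A.2 derives the following from the analytic stationary phase theorem.

**Lemma 2.2** (Finite expansions are exact). *Let $\phi$ and $g$ be real-analytic functions on a closed analytic Riemannian manifold. Suppose that $\phi$ is a Morse function with only even indices, and that each series $\mathrm{SP}_q$ has finitely many nonzero terms. Then for all $s\ne0$,*
$$\int e^{-\phi/s}g=\sum_q\mathrm{SP}_q\!\int e^{-\phi/s}g.$$

## 3 A dichotomy for the small-time expansion

### 3.1 Divergence of the expansion

**Theorem 3.1** (Factorial divergence). *Assume (H1) and (H2), and suppose that $\Omega$ is not even. Then for Lebesgue-almost every $X\in\mathbb R^d$,*

$$\limsup_{k\to\infty}\left(\frac{|S_k(X)|}{k!}\right)^{1/k}>0.$$

*The same holds for the coefficients of the expansion of $f(X,t)$.*

The proofs of all results in this section are given in Section 3.4.

**Remark 3.2.** Convergence of the series is the most one can ask for. By (4), for almost every $X$, the continuation of $f(X,t)$ to negative $t$ tends to the *farthest* point of $\Omega$ as $t\uparrow0$. So $f(X,\cdot)$ itself is not analytic at $0$.

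### 3.2 A closed form for the score

**Theorem 3.3** (Finite formula). *Assume (H1) and (H2). Suppose that $\Omega$ is even and that $\rho$ is the restriction of a polynomial. Then for every non-focal $x$ and every $s>0$,*

$$Z(x,s)=(2\pi s)^{n/2}\sum_q w_q(x,s)\,e^{-|x-q|^2/2s}.\tag{8}$$

*The sum runs over the critical points $q=q(x)$ of $L_x$, and its terms are the series $\mathrm{SP}_q$. Each $w_q$ is a polynomial in $s$ of degree at most $\frac n2-1+\deg\rho$, with coefficients analytic in $x$, and*

$$w_q(x,0)=\frac{\rho(q)}{\det^{1/2}(I-A_{x-q})}.$$

*Consequently, whenever $x=e^{t/2}X$ is non-focal and $s=e^t-1$,*

$$f(X,t)=\frac{\sum_q\,(q\,w_q+s\nabla_xw_q)\,e^{-|x-q|^2/2s}}{\sum_q w_q\,e^{-|x-q|^2/2s}}.\tag{9}$$

*At every regular $X$, the series (1) has positive radius of convergence, and its sum differs from $S(X,t)$ by $O(e^{-\delta/t})$ for some $\delta>0$.*

**Remark 3.4.** Formula (9) has the shape of the point cloud formula in [1]. The cloud is replaced by the feet of the normals from $x$, which carry signed weights. All indices are even, so the number of feet is the Euler characteristic of $\Omega$. The weights are computed by finitely many differentiations in (7). For constant $\rho$, round spheres attain the degree bound.

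### 3.3 Which manifolds are even

Recall that $\Omega$ is *taut* if, for every non-focal $x$, the function $L_x$ has exactly $\dim H_j(\Omega;\mathbb Z_2)$ critical points of each index $j$.

**Corollary 3.5** (Characterization). *Under (H1), the following are equivalent.*

- *(a) $\Omega$ is even.*
- *(b) $\Omega$ is taut and $H_j(\Omega;\mathbb Z_2)=0$ for all odd $j$.*
- *(c) For some density satisfying (H2), the series (1) has positive radius of convergence on a set of points $X$ of positive measure.*
- *(d) For the uniform density, it has positive radius of convergence at every regular $X$.*
- *(e) For every non-focal $x$, the volume of $\Omega\cap B(x,r)$ is a piecewise polynomial in $r^2$ with finitely many pieces.*

*If these hold, the polynomials in (e) have degree at most $n-1$, and $\Omega$ is simply connected. If also $n\le3$, then $\Omega$ is a round two-sphere.*

### 3.4 Proofs

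Call a series $\sum c_kt^k$, or its coefficient sequence, *subfactorial* if $(|c_k|/k!)^{1/k}\to0$. Appendix A.3 shows that this class is closed under sums, products, shifts, exponentiation, and substitution of a convergent series without constant term.

**Proof of Theorem 3.1.**

By (2) and these closure properties, the series of $S$ is subfactorial exactly when that of $f$ is, in either of the variables $t$ and $h$. Suppose this happens on a set of regular points of positive measure. We show that $\Omega$ is even.

The smooth map $(q,\nu,r)\mapsto q+r\nu$ sends null sets to null sets. By Fubini's theorem, a set of $(q,\nu)\in\Lambda^\circ$ of positive measure therefore has the following property:

> For a set of $r>0$ of positive measure, $q+r\nu$ is regular, has nearest point $q$, and has a subfactorial series.

By analyticity we may discard a null set and assume that, for each root $R$, either $dR|_E\ne0$ at $(q,\nu)$ or $dR|_E$ vanishes nearby. Fix such a pair.

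*Step 1: the coefficients along a normal line.* Put
$$\phi_r(y)=\tfrac12|y-q|^2-r\,\nu\cdot(y-q),\qquad g_h(y)=\frac{\rho(y)}{\rho(q)}e^{\gamma(|y|^2-|q|^2)},$$
and $D(r)=\det(I-rA_\nu)$. Note that $\phi_r=L_{q+r\nu}-r^2/2$. Expanding $g_h$ in powers of $h$, write

$$\mathrm{SP}_q\!\int e^{-\phi_r/h}g_h\,d\mathrm{vol}=\frac{(2\pi h)^{n/2}}{\det^{1/2}(I-rA_\nu)}\sum_{k\ge0}b_k(r)h^k.$$

Here $b_0=1$. Define $\eta_k$ by $\sum b_kh^k=\exp\sum_{k\ge1}\eta_kh^k$.

Use graph coordinates over $T_q\Omega$ in (7). The Hessian is $I-rA_\nu$, and $\psi$ is affine in $r$. Hence $D^{3k}b_k$ is a polynomial in $r$. Since $A_\nu$ is invertible, $a_j(\phi_r,g)=O(r^{-j})$ at infinity for each fixed $g$. Since $g_h(q)=1$ for all $h$, it follows that $b_k=O(1/r)$ for $k\ge1$.

Both properties pass to $\eta_k$. Thus $T_k=D^{3k+1}\eta_k'$ is a polynomial of degree at most $4nk$.

When $q+r\nu$ is regular with nearest point $q$, formula (4) gives

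$$\nu\cdot(f-q)=h\,\partial_r\log\int e^{-\phi_r/h}g_h\,d\mathrm{vol}\sim-\frac{hD'}{2D}+\sum_{k\ge1}\eta_k'(r)h^{k+1}.$$

Termwise differentiation is valid because the integral and its $r$-derivative both have locally uniform expansions. So $T_k(r)$ is subfactorial on a set of positive measure.

*Step 2: continuation to the focal points.* By Egorov's theorem, $\sup_F|T_k|$ is subfactorial for some compact $F\subset\mathbb R$ of positive measure. For every compact $K\subset\mathbb C$ there is a constant $C$ such that
$$\sup_K|T|\le C^M\sup_F|T|$$
for all polynomials $T$ of degree at most $M$. This follows from Lagrange interpolation at points $r_0<\dots<r_M$ of $F$ with $r_j-r_i\ge(j-i)|F|/M$.

Hence $\sup|\eta_k'|$ is subfactorial on every compact set avoiding the zeros of $D$. Outside a large disc, $r^2\eta_k'$ is bounded by its maximum on the boundary circle. Integrating from $\eta_k(\infty)=0$, we find that $\sup_\Gamma|\eta_k|$ is subfactorial on a small circle $\Gamma$ around any zero $R$ of $D$. Exponentiating this majorant shows the same for $\sup_\Gamma|b_k|$. The maximum principle now gives:

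> $(*)$ If $a\in\{1,3\}$ and $\lim_{r\to R}(r-R)^{ak}b_k(r)$ is finite for every $k$, then these limits form a subfactorial sequence.

We show that $(*)$ fails if the multiplicity $m$ of $R$ is odd.

*Step 3: the case $dR|_E\ne0$.* Here $m=1$ by Lemma 2.1(i). Follow the integral curve of $E$ through $(q,\nu)$, with $|y'|=1$. Put $e=y'(0)$ and $c=y+R\nu$. Along the curve, $\nu'=-y'/R$ and $c'=R'\nu$.

The first two derivatives of $L_{c(0)}(y)$ are $(c-c(0))\cdot y'$ and $(c-c(0))\cdot y''$. Its third derivative at $0$ is therefore $R'\nu\cdot y''=R'/R$. Since $e$ lies in the kernel of the Hessian, $\partial_e^3\phi_R(q)=R'/R\ne0$.

As $r\to R$ we have $H^{-1}=ee^T/(1-r/R)+O(1)$. Only the term $j=2k$ in (7) can produce a pole of order $3k$, so

$$\lim_{r\to R}\Big(1-\frac rR\Big)^{3k}b_k(r)=\frac{(6k)!}{8^k(2k)!(3k)!}\Big(\frac{R'}{6R}\Big)^{2k}.$$

Since $(6k)!\ge k!\,(2k)!\,(3k)!$, this contradicts $(*)$.

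*Step 4: the case where $dR|_E$ vanishes nearby.* Put $c=q+R\nu$. By Lemma 2.1(ii), $\Omega$ contains an entire round $m$-sphere $\Sigma$ through $q$. Every point of $\Sigma$ is critical for $L_c$, with nullity exactly $m$. So the Hessian $H^\perp$ of $L_c$ in the directions normal to $\Sigma$ in $\Omega$ is invertible everywhere on $\Sigma$. Therefore
$$w=g_0\,|\det H^\perp|^{-1/2}$$
is positive and analytic on all of $\Sigma$. In the parametrization (6) of $\Sigma$,
$$-\nu\cdot(y-q)=\alpha(1-\omega\cdot\omega_0),\qquad \alpha=-R\beta^2\ne0.$$

Write $r=R+\varepsilon$, so that $\phi_r=\phi_R-\varepsilon\,\nu\cdot(y-q)$. Choose coordinates $(z,z')$ at $q$ with $\Sigma=\{z'=0\}$, and apply stationary phase first in $z'$.

Since $\phi_R$ vanishes on $\Sigma$, the remaining phase is $\varepsilon\Psi(z,\varepsilon)$, where $\Psi$ is analytic and $\Psi(\cdot,0)=\alpha(1-\omega\cdot\omega_0)$. Up to a factor independent of $z$, the remaining amplitude is $\sum_jh^j\tilde w_j(z,\varepsilon)$. The $\tilde w_j$ are analytic, and $\tilde w_0(z,0)\,dz=w\,d\omega$. By (7), $a_i(\varepsilon\Psi,\cdot)=\varepsilon^{-i}a_i(\Psi,\cdot)$. Hence

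$$b_k(R+\varepsilon)=\sum_{i+j=k}\varepsilon^{-i}\,\frac{a_i(\Psi,\tilde w_j)}{\tilde w_0(0,\varepsilon)}.$$

Thus $\varepsilon^kb_k$ tends to $\alpha^{-k}$ times the normalized $k$-th Laplace coefficient of

$$\int_{\mathbb S^m}e^{-(1-\omega\cdot\omega_0)/h}w\,d\omega=\int_0^2e^{-\sigma/h}\sigma^{m/2-1}F(\sigma)\,d\sigma,$$

where

$$F(\sigma)=(2-\sigma)^{m/2-1}\int_{\mathbb S^m\cap\,\omega_0^\perp}w\big((1-\sigma)\omega_0+\sqrt{\sigma(2-\sigma)}\,\omega'\big)\,d\omega'.$$

The last integral is even in the square root. It is therefore analytic and positive on $[0,2]$.

By Watson's lemma, the normalized coefficient is $\Gamma(k+\frac m2)F_k/(\Gamma(\frac m2)F_0)$, where $F_k$ are the Taylor coefficients of $F$ at $0$. Then $(*)$ implies that $F|_{[0,2)}$ extends to an entire function. Its order at $\sigma=2$ is $m/2-1$, which is not an integer when $m$ is odd. This is a contradiction.

*Step 5: conclusion.* We have shown that $n$ is even and that $D$ is a square on a subset of $\Lambda$ of positive measure. Being a square means that $D$ equals the square of the Taylor polynomial of $\sqrt D$ of degree $n/2$ at $r=0$. This is a system of analytic equations on $\Lambda$. It therefore holds on a whole component, and by $\nu\mapsto-\nu$ on all of $\Lambda$.

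So every nonzero eigenvalue of every $A_\nu$ has even multiplicity. Since $n$ is even, so does the eigenvalue zero. ∎

**Proof of Theorem 3.3.**

We first take $\rho=1$, ignoring normalization. The idea is to move $\Omega$ through its parallel hypersurfaces $\{y+\tau\nu\}$. The stationary phase coefficients are rational in $\tau$. We show that they have no poles and that all but finitely many tend to zero at infinity.

Adding a coordinate to $\mathbb R^d$ changes neither evenness nor the functions $L_x|_\Omega$ for the original centers $x$. So we may assume that $d=2N+1$. Then $\ell$ is even, and every root of $J$ has even multiplicity.

*Step 1: rational coefficients.* On $\Lambda$ define

$$\Phi_\tau=\tfrac12|x-y-\tau\nu|^2-\tfrac12\tau^2=L_x(y)-\tau\,\nu\cdot(x-y).$$

Then $d\Phi_\tau=-(x-y)\cdot\theta_\tau$.

Fix $\lambda_0=(q,\nu_0)\in\Lambda^\circ$ and $x=q+r\nu_0$, with $J(r)\ne0$ at $\lambda_0$. Since $\nu\cdot\theta_\tau=0$, we also have $d\Phi_\tau=-(x-y-r\nu)\cdot\theta_\tau$. So $\lambda_0$ is critical for every $\tau$, with Hessian $H=\theta_r\theta_\tau$. When $J(\tau)\ne0$ at $\lambda_0$, write

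$$\mathrm{SP}_{\lambda_0}\!\int e^{-\Phi_\tau/s}J(\tau)\,d\lambda=(2\pi s)^Ne^{-L_x(q)/s}\,e^{\tau r/s}\sum_{k\ge0}P_k(\tau)s^k.\tag{10}$$

By (5) and evenness, $\det^{1/2}H$ is a polynomial of degree $N$ in $\tau$. Also $H^{-1}=O(1/\tau)$ at infinity. The phase is affine in $\tau$, and the amplitude has degree $2N$. By (7), $P_k$ is therefore rational, its poles lie among the roots of $J$ at $\lambda_0$, and

$$P_k(\tau)=O(\tau^{N-k})\qquad(\tau\to\infty).\tag{11}$$

*Step 2: there are no poles.* Let $R_0$ be a root of $J$ at $\lambda_0$. Its multiplicity $m$ is even, so Lemma 2.1 supplies the coordinates (6). Put $\varrho=\tau-R(u)$. Then $y+\tau\nu=c+\varrho\nu$, and

$$\Phi_\tau=\Phi^0(u,\tau)-\varrho\,\omega\cdot\zeta(u),\qquad \zeta=O^T(x-c).$$

Here $\Phi^0$ is analytic and $\zeta(0)=(r-R_0)\beta^2\omega_0\ne0$.

The density $J(\tau)\,d\lambda$ is the Jacobian of $\theta_\tau=\theta_R+\varrho\,d\nu$. On directions tangent to $\mathbb S^m$, this map is $\varrho\,O\,d\omega$. The range of $O\,d\omega$ is the orthogonal complement in $\nu^\perp$ of the vectors $\theta_R(\partial_a)$, where $\partial_a=\partial/\partial u_a$. Moreover,

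$$\theta_\tau(\partial_a)\cdot\theta_R(\partial_b)=G_{ab}+\varrho\,\big(\partial_av+(\partial_aO)\omega\big)\cdot\partial_bc.$$

Up to a fixed sign, the Jacobian is $(\varrho\beta)^m(\det G)^{-1/2}$ times the determinant of this matrix. Hence

$$J(\tau)\,d\lambda=\varrho^m\,W(u,\varrho,\varrho\omega)\,du\,d\omega,\tag{12}$$

where $W$ is analytic in $u$ and polynomial in its other arguments.

We integrate first in $\omega$. Let $z=\pm|\zeta|$, with the sign of $r-R_0$, so that the relevant critical point is $\omega=\zeta/z$. For $\varrho\ne0$,

$$\varrho^m\!\int_{\mathbb S^m}e^{\varrho\,\omega\cdot\zeta/s}d\omega=|\mathbb S^{m-1}|\,\varrho^m\!\int_{-1}^1e^{\varrho z\sigma/s}(1-\sigma^2)^{m/2-1}d\sigma.$$

Because $m$ is even, repeated integration by parts terminates. It gives $K(z)+K(-z)$, where

$$K(z)=e^{\varrho z/s}\sum_{j=m/2}^{m-1}C_j\,\varrho^{m-j}(s/z)^j$$

for constants $C_j$. No negative power of $\varrho$ occurs.

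To insert the amplitude (12), apply $W(u,\varrho,s\nabla_\zeta)$, treating $\zeta$ as an independent variable. This creates no negative power of $\varrho$ either. The two exponentials are distinct, so the contribution of the critical point $\zeta/z$ is

$$W(u,\varrho,s\nabla_\zeta)K(z)=e^{\varrho z/s}\,s^{m/2}\sum_{j\ge0}s^jW_j(u,\tau).$$

The sum is finite, and each $W_j$ is analytic near $(0,R_0)$.

It remains to apply stationary phase in $u$, at $u=0$, to the analytic phase $\Phi^0-\varrho z$. By the Schur complement formula, its Hessian determinant is a nonzero constant times

$$\frac{J(r)J(\tau)}{(\varrho z)^m},$$

evaluated at $\lambda_0$. This has a finite nonzero limit as $\tau\to R_0$. By (7), every coefficient of the second stage stays bounded. So $P_k$ has no pole at $R_0$.

Together with (11), this proves that

$$P_k\text{ is a polynomial of degree at most }N-k,\qquad P_k=0\text{ for }k>N.\tag{13}$$

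*Step 3: return to $\Omega$.* Almost every $x$ has the following three properties.

- It is regular.
- Every $(q,\nu)\in\Lambda$ with $x-q$ parallel to $\nu$ lies in $\Lambda^\circ$. This holds because $\Lambda\setminus\Lambda^\circ$ is null.
- The critical values of $L_x$ are distinct. This holds because $L_x(q(x))-L_x(q'(x))$ has gradient $q'-q\ne0$.

Fix such an $x$. For small $\tau>0$, $\theta_\tau$ is invertible on all of $\Lambda$. The critical points of $\Phi_\tau$ are then exactly the pairs just listed, and they are nondegenerate with even index. By (10), (13) and Lemma 2.2,

$$\tau^\ell\!\int_\Lambda e^{-\Phi_\tau/s}\det(I-\tau A_\nu)\,d\lambda=(2\pi s)^N\sum_{(q,\nu)}e^{-L_x(q)/s}e^{\tau r/s}\sum_{k\le N}P_k(\tau)s^k,$$

where $r$ and $P_k$ depend on $(q,\nu)$.

Both sides are entire in $\tau$, so we may compare coefficients of $\tau^\ell$. The left side gives $|\mathbb S^\ell|\,Z(x,s)$. On the right, a monomial $\tau^j$ of $P_k$ contributes the power $s^{N+k-(\ell-j)}$. Since $j\le N-k$, the exponent is at most $2N-\ell=n$.

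By uniqueness of asymptotic expansions, the series $\mathrm{SP}_q$ for $Z$ contains no power of $s$ above $s^n$. By continuity of (7), this holds at every nondegenerate critical point of every $L_x$. Lemma 2.2 now gives, for every non-focal $x$,

$$Z(x,s)=\sum_qe^{-L_x(q)/s}\sum_{j=n/2}^nz_{q,j}\,s^j.$$

Inverting the Laplace transform,

$$V_x(\sigma):=\mathrm{vol}\{y\in\Omega:L_x(y)\le\sigma\}=\sum_q\sum_{j=n/2}^n\frac{z_{q,j}}{j!}\,\big(\sigma-L_x(q)\big)_+^j.\tag{14}$$

So $V_x^{(n+1)}$ vanishes at regular values of $L_x$. By continuity this also holds for focal $x$.

*Step 4: the top coefficient vanishes.* Let $\mathcal Q$ be the space of functions $\chi(y)=\alpha|y|^2+\xi\cdot y+\alpha'$. On the open cone of nonzero $\chi$ having $0$ as a regular value on $\Omega$, define

$$\mathcal H(\chi)=\int_\Omega\delta^{(n-1)}(\chi)\,d\mathrm{vol}.$$

This function is smooth and positively homogeneous of degree $-n$.

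Take a point $o\notin\Omega$ with $\chi(o)\ne0$, and put $\chi_o(y)=|y-o|^2$. The inversion $y'=o+(y-o)/\chi_o(y)$ changes each shape operator by a nonzero factor and a multiple of the identity. So the image $\Omega'$ is again even. Its volume element is $\chi_o^{-n}d\mathrm{vol}$, and

$$\chi/\chi_o=\chi(o)|y'-o|^2+\nabla\chi(o)\cdot(y'-o)+\alpha.$$

This is a nonzero multiple of a squared distance function on $\Omega'$, plus a constant. By Step 3 applied to $\Omega'$, the function

$$\sigma\mapsto\int_\Omega\mathbf 1\{\chi+\sigma\chi_o>0\}\,\chi_o^{-n}\,d\mathrm{vol}$$

has vanishing derivative of order $n+1$ near $0$. Its derivative of order $n$ is $\mathcal H(\chi+\sigma\chi_o)$. So $d\mathcal H_\chi(\chi_o)=0$.

The admissible $\chi_o$ span $\mathcal Q$. Hence $d\mathcal H=0$, and homogeneity gives $\mathcal H=0$. Taking $\chi=\sigma-L_x$ shows that $V_x^{(n)}=0$ at regular values. By (14), $z_{q,n}=0$ when the critical values are distinct, and by continuity it always vanishes. This proves (8) for constant $\rho$.

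*Step 5: polynomial densities and the score.* Multiplying the density by $y_j$ applies $x_j+s\partial_{x_j}$ to $Z$ and to each $\mathrm{SP}_q$. Since $\nabla_x[L_x(q(x))]=x-q$, this replaces $w_q$ by $q_jw_q+s\partial_{x_j}w_q$. The degree in $s$ rises by at most one. Induction and linearity give (8), and (3) then gives (9).

If $X$ is regular and $t$ is small, the nearest point dominates in (9):

$$f(X,t)=y_x+s\,\frac{\nabla_xw_{y_x}(x,s)}{w_{y_x}(x,s)}+O(e^{-\delta/t}).$$

The explicit terms are analytic in $t$ near $0$, because $w_{y_X}(X,0)>0$. Formula (2) finishes the proof. ∎

**Proof of Corollary 3.5.**

Theorems 3.1 and 3.3 give (a)⇒(d)⇒(c)⇒(a). Formula (14) and Step 4 above give (a)⇒(e), with the degree bound.

Assume (e). Then, for the uniform density, the Laplace series of $Z(x,s)$ is finite at each regular $x$. For some $K$, all its coefficients beyond the $K$-th vanish on a set of positive measure. They are analytic in $x$, so they vanish on a component of the regular set. By (3), this gives (c).

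Under (a), every non-focal $L_x$ has only even indices. So $\Omega$ is homotopy equivalent to a complex with one even-dimensional cell for each critical point. This gives (b) and simple connectivity.

Under (b), every nondegenerate critical point has even index, since we may perturb $x$ to a non-focal point. The index of $I-rA_\nu$ jumps by the multiplicity of a nonzero eigenvalue $\kappa$ as $r$ crosses $1/\kappa$. A nondegenerate maximum has index $n$. Thus all multiplicities are even, which is (a).

Finally, if $n\le3$, then $n=2$ and every shape operator is scalar. A closed totally umbilical surface is a round sphere. ∎

## 4 Examples

The following examples are exact calculations. We report no numerical experiments.

**Circle and sphere.** For the uniform law on the unit circle in $\mathbb R^2$ and on the unit sphere in $\mathbb R^3$, formula (4) gives respectively

$$f=\frac X{|X|}\,\frac{I_1(|X|/h)}{I_0(|X|/h)},\qquad f=\frac X{|X|}\Big(\coth\frac{|X|}h-\frac h{|X|}\Big),$$

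where $I_0,I_1$ are modified Bessel functions. The first expansion diverges, and the second terminates in $h$. By Theorem 3.1, no positive analytic density on the circle gives convergence on a set of positive measure. The same holds for tori, non-round ellipsoids, and every analytic embedding of $SO(3)$.

**Curve distribution.** Steps 1–3 of the proof of Theorem 3.1 use only the germ of $\Omega$ at the nearest point. They therefore apply to the spiral $(U\cos U,U\sin U)$, $1\le U\le13$, used in [1]. Its curvature is $(U^2+2)/(U^2+1)^{3/2}$, whose derivative $-U(U^2+4)/(U^2+1)^{5/2}$ never vanishes. So (1) diverges factorially at almost every $X$ whose nearest point is not an endpoint.

**Matrices with prescribed spectrum.** Let $\Omega$ consist of the self-adjoint matrices with the same spectrum as a non-scalar diagonal matrix $q$. A normal vector $\xi$ at $q$ commutes with $q$ and may be taken diagonal. For $q_i\ne q_j$, the operator $A_\xi$ multiplies the $(i,j)$ entry by $-(\xi_i-\xi_j)/(q_i-q_j)$.

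Thus $\Omega$ is even over $\mathbb C$ and over the quaternions, and is not even over $\mathbb R$. In the complex case with uniform density, (8) is Harish-Chandra's formula [9].

**A non-homogeneous example.** Evenness is preserved by products, by inversions, and by passing to thin tubes in odd codimension at least three. These operations may be iterated. The simplest tube around a sphere is

$$\Omega=\{(y',y'')\in\mathbb R^3\times\mathbb R^2:(|y'|-a)^2+|y''|^2=b^2\},\qquad 0<b<a.$$

Integrate over the direction of $y'$, and then over the remaining two-sphere. With $\rho=1$ and $r_\epsilon=\big((\epsilon|x'|-a)^2+|x''|^2\big)^{1/2}$, the result is

$$Z=\frac{(2\pi s)^2\,b}{|x'|}\sum_{\epsilon,\delta=\pm1}\frac{\epsilon\delta}{r_\epsilon}\Big[a+(\epsilon|x'|-a)\Big(\frac{\delta b}{r_\epsilon}-\frac s{r_\epsilon^2}\Big)\Big]e^{-(r_\epsilon-\delta b)^2/2s}.$$

There are four terms, with weights of degree one in $s$, as Theorem 3.3 predicts for $\Omega\cong\mathbb S^2\times\mathbb S^2$.

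Our results characterize the manifolds on which convergence is possible. We do not determine all the densities on an even manifold for which it occurs.

## A Appendix

### A.1 Proof of Lemma 2.1

(i) Consider $\theta=dy+R\,d\nu$ as a vector-valued one-form, so that $d\theta=dR\wedge d\nu$. For sections $Y,Y'$ of $E$,

$$-\theta([Y,Y'])=Y(R)\,d\nu(Y')-Y'(R)\,d\nu(Y).$$

By (5), $d\nu$ is injective on $E$, and $d\nu(E)$ is orthogonal to the range of $\theta$. So both sides vanish. If $m\ge2$, choose $Y'$ independent of $Y$ to get $Y(R)=0$.

(ii) Put $c=y+R\nu$, so that $dc=\theta+\nu\,dR$. The differential of $(c,R)$ has kernel exactly $E$. By the constant rank theorem, $c$ and $R$ are analytic functions of a local submersion $u$ to $\mathbb R^{d-1-m}$. We have $\nu\cdot dc=dR$, and $G=|dc|^2-dR^2=|\theta|^2$ is positive definite in $du$.

For fixed $u$, the equations $\nu\cdot\partial_ac=\partial_aR$ define an affine space of dimension $m+1$. Its point $v$ nearest the origin has the form $dc(Y)$. If $v\ne0$, then $|v|^2=dR(Y)<|dc(Y)|=|v|$. So $|v|<1$, and the unit solutions form an $m$-sphere $v+O\omega$, with $O$ as stated and $\beta^2=1-|v|^2$.

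Formula (6) thus defines an analytic map $\Pi:U\times\mathbb S^m\to\mathbb R^d\times\mathbb S^{d-1}$. It satisfies $dy+R\,d\nu=dc-\nu\,dR$, whose squared norm is $G$. Since $d\nu$ is injective along $\mathbb S^m$, the map $\Pi$ is an immersion.

Near $\lambda_0$, the map $\lambda\mapsto(u(\lambda),\omega(\lambda))$ followed by $\Pi$ is the identity. The dimensions agree, so $\Pi$ sends a neighborhood of $(0,\omega_0)$ into $\Lambda$. Now $\Lambda$ is a closed analytic submanifold and $U\times\mathbb S^m$ is connected. By the identity theorem, the whole image of $\Pi$ lies in $\Lambda$. ∎

### A.2 Proof of Lemma 2.2

We use the analytic stationary phase theorem [21, Théorème 2.8] in the following form. Let $\phi$ and $g$ be holomorphic near $0$, where $\phi$ has a nondegenerate critical point and a real value. Let $B$ be a sufficiently small real ball about $0$, with $\operatorname{Im}\phi\ge0$ on $B$ and $\operatorname{Im}\phi>0$ on $\partial B$. Then there are $C,\delta>0$ such that, as $\mu\to+\infty$, the integral $\int_Be^{i\mu\phi}g\,dz$ equals its stationary phase series truncated at $k\le\mu/C$, up to $O(e^{-\delta\mu})$.

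Let $F_\sigma$ be the flow of $\nabla\phi$. The function $\phi\circ F_\sigma$ and the density $F_\sigma^*(g\,d\mathrm{vol})$ extend holomorphically to small complex $\sigma$. The integral
$$\int e^{i\mu\,\phi\circ F_\sigma}F_\sigma^*(g\,d\mathrm{vol})$$
and its series at the critical points are independent of real $\sigma$. They are therefore independent of complex $\sigma$ as well.

The difference $\phi\circ F_\sigma-\phi-\sigma|\nabla\phi|^2$ is divisible by $\sigma^2$ and vanishes to second order at each critical point. It is therefore $O(|\sigma|^2|\nabla\phi|^2)$. For small $\varepsilon>0$ we obtain

$$\operatorname{Im}(\phi\circ F_{i\varepsilon})\ge\tfrac\varepsilon2|\nabla\phi|^2.$$

Away from the critical points, the integrand with $\sigma=i\varepsilon$ is exponentially small. Near them, the quoted theorem applies.

Let $\mathcal E(\mu)$ be the difference of the two sides in the lemma at $s=i/\mu$. The series are finite, so $\mathcal E$ decays exponentially as $\mu\to+\infty$. The indices, and hence the dimension, are even, so $\mathcal E(-\mu)=\overline{\mathcal E(\mu)}$ for real $\mu$.

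For large $K$, the function $\mu^K\mathcal E(\mu)$ is entire of exponential type. By the Paley–Wiener theorem, its Fourier transform has compact support. By the exponential decay, that transform is real-analytic. It is therefore zero. ∎

### A.3 Subfactorial series

A sequence is subfactorial exactly when, for each $\delta>0$, we have $|c_k|\le C_\delta\,\delta^kk!$ for some $C_\delta$. Closure under sums and shifts is clear. Closure under products follows from $j!\,(k-j)!\le k!$.

For substitution, suppose $h(t)=\sum_{i\ge1}h_it^i$ with $|h_i|\le C^i$. The coefficient of $t^k$ in $h(t)^j$ is at most $(2C)^k$ in absolute value. It remains to note that $\sum_{j\le k}\delta^jj!\le e^{1/\delta}\delta^kk!$.

For exponentiation, let $\sum b_kt^k=\exp\sum_{k\ge1}\eta_kt^k$ with $|\eta_k|\le C\delta^kk!$. Then $kb_k=\sum_{j=1}^kj\,\eta_jb_{k-j}$. The numbers $B_k=|b_k|/(\delta^kk!)$ therefore satisfy

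$$B_k\le C+C\Big(\max_{i<k}B_i\Big)\sum_{j=1}^{k-1}\binom kj^{-1}.$$

The last sum tends to zero, so $B_k$ is bounded. ∎
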